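# GRADIENT SAMPLING CAN OSCILLATE FOREVER ON TAME FUNCTIONS OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient sampling algorithm of Burke, Lewis, and Overton multiplies its sampling radius by $\mu$ and its optimality tolerance by $\theta$ whenever it detects approximate stationarity. Its cluster points are known to be Clarke stationary with probability 1. We show that the iterates of the original algorithm, which normalizes its search directions, need not converge.

Suppose that $0<\theta\le\mu<1$ and that the sample size satisfies an explicit inequality. The inequality holds for all large sample sizes, and for four samples when $\mu=0.1$ and the backtracking factor is $0.5$. We construct a function on $\mathbf R^2$ with bounded level sets, depending on the parameters, on which the iterates almost surely make infinitely many jumps of at least a fixed size, from almost every starting point in the unit disc. The function is definable in an o-minimal structure, and is semialgebraic if $\log\theta/\log\mu$ is rational. For $\theta<\mu$ it is convex and continuously differentiable.

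The examples are sharp. For $0\le\alpha\le1$, convergence for all sample sizes and all definable functions with bounded level sets and locally $\alpha$-Hölder gradient holds exactly when $\theta>\mu^{1+\alpha}$. Here $\alpha=0$ means that the function is locally Lipschitz.

**1. Introduction.** The gradient sampling (GS) algorithm was first analyzed by Burke, Lewis, and Overton [BLO05]. Their theorem on a decreasing sampling radius [BLO05, Theorem 3.8] is conditional: if the iterates converge, then their limit is almost surely Clarke stationary. Kiwiel [Kiw07] proved stationarity of every cluster point without that hypothesis; see also the survey [BCL+20]. Neither result says whether there can be more than one cluster point. Bolte, Daniilidis, Lewis, and Shiota [BDLS07] recorded convergence of the whole sequence as an open question, in the paper that established the Kurdyka–Łojasiewicz inequality for Clarke subgradients of definable ("tame") functions.

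There are two reasons to expect a positive answer. Descent methods with a sufficient decrease test typically converge on tame functions [Kur98, AMA05, ABS13], and Khanh, Mordukhovich, and Tran [KMT22] proved a result of this kind for a deterministic smooth method inspired by gradient sampling. Moreover, the gradient method with Armijo backtracking converges on every $C^1$ convex function that has a minimizer [BGIS95]. The well-known oscillating examples for subgradient methods [DD20, Rio20], and for exact line search on smooth convex functions [BP22], are not tame. The rate analyses of gradient sampling in [HSS17, Geb24] concern isolated minimizers.

We show that the answer is negative, even for functions that are at once tame, convex, and $C^1$. Take $n=2$, with the sample size $m=2n$, backtracking factor $0.5$, and radius factor $\mu=0.1$ used in [BLO05]. If the tolerance factor is $\theta=0.1$, then the iterates almost surely fail to converge on a suitable multiple of
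$$|y|+\eta|sy|,\qquad (s,y)\in\mathbf R^2,$$
from almost every point of the unit disc. If $\theta=0.01$, the same happens on a multiple of
$$y^2+\eta(sy+|y|)^2,$$
which is convex on a ball containing every point that the algorithm evaluates. The multiple and the small number $\eta>0$ depend on the remaining parameters. A modification far from the iterates makes the level sets bounded and makes the second function globally convex. There is such an example whenever $\theta\le\mu$ and the sample size satisfies inequality (3) below.

Both functions are minimized along the $s$-axis. Gradients sampled on opposite sides of the axis can almost cancel, leaving a tiny vector that is nearly parallel to it. Normalization turns this vector into a long trial step. The line search accepts a step of fixed size if $|y|$ is comparable to the sampling radius. The main difficulty is to prove that $|y|$ does not eventually become much smaller than the radius. One lucky step can reduce $|y|$ by an arbitrarily large factor, so we use a measure estimate in place of a bound on individual steps.

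Section 2 states the algorithm. Section 3 constructs and analyzes the examples. Section 4 shows that their range of parameters cannot be enlarged, and section 5 concludes.

**2. The gradient sampling algorithm.** Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz. Let $D$ be the largest open set on which $f$ is $C^1$, and assume that $D$ has full measure. The closed unit ball is denoted by $\mathbb B$.

**The GS algorithm.**

*Step 0: (Initialization)* Choose $x^0\in D$, numbers $\beta,\gamma,\mu,\theta\in(0,1)$ and $\epsilon_0,\nu_0>0$, and an integer $m\ge n+1$. Put $k=0$.

*Step 1: (Sampling)* Draw independent uniform offsets $u^{k1},\dots,u^{km}\in\mathbb B$. Let $g^k$ be the shortest vector in
$$G_k=\operatorname{conv}\{\nabla f(x^k),\nabla f(x^k+\epsilon_ku^{k1}),\dots,\nabla f(x^k+\epsilon_ku^{km})\}.$$
The sample points lie in $D$ with probability 1.

*Step 2: (Direction)* If $\|g^k\|\le\nu_k$, take a *null step*: put $x^{k+1}=x^k$, $\epsilon_{k+1}=\mu\epsilon_k$, and $\nu_{k+1}=\theta\nu_k$, and begin the next iteration. Otherwise keep the radius and tolerance, and put $d^k=-g^k/\|g^k\|$.

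*Step 3: (Line search)* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which
$$f(x^k+td^k)<f(x^k)-\beta t\|g^k\|.\tag{1}$$

*Step 4: (Update)* Put $x^{k+1}=x^k+t_kd^k$. If this point is outside $D$, move it by at most $\min\{t_k,\epsilon_k\}$ to a point of $D$ that still gives the decrease required in (1). Begin the next iteration.

This is the algorithm of [BLO05], with Kiwiel's bound on the correction in Step 4. In our examples the correction is almost surely never made. Since $g^k$ is the projection of the origin onto $G_k$,
$$\langle V,d^k\rangle\le-\|g^k\|\qquad\text{for all }V\in G_k.\tag{2}$$

THEOREM 2.1 (Kiwiel [Kiw07, Theorem 3.3]; see [BCL+20, section 3.1] for the full measure hypothesis). *If $f$ is bounded below, then with probability 1 we have $\epsilon_k\to0$ and $\nu_k\to0$, and every cluster point of $\{x^k\}$ is Clarke stationary.*

Let $\mathcal F_k$ denote the history before the offsets of iteration $k$ are drawn. We use Lévy's form of the Borel–Cantelli lemma [Wil91, Theorem 12.15]: almost surely, events $E_k\in\mathcal F_{k+1}$ occur infinitely often if and only if $\sum_k\operatorname{prob}(E_k\mid\mathcal F_k)=\infty$. Considering residue classes modulo $\ell$ extends this to events $E_k\in\mathcal F_{k+\ell}$, for any fixed $\ell$.

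*Definable* means definable in some o-minimal expansion of the real field [Dri98]. This class includes the semialgebraic functions and, by [Wil96], the functions built from them using real powers. For definable $f$, the set $D$ has full measure.

**3. Nonconvergence analysis.** In this section we assume that $n\ge2$, that $\theta\le\mu$, and that
$$K^2\mu^{2^{m-1}-1}<1,\qquad\text{where}\quad K=\frac{20(m+1)^2}{\sqrt\gamma\,(1-\sqrt\gamma)}.\tag{3}$$
For given $\mu$ and $\gamma$, inequality (3) holds for all large $m$. Put
$$p=\log\theta/\log\mu\ \ge1,\qquad R=7+2\epsilon_0.$$

**3.1. The objective function.** Write $x=(s,y,w)\in\mathbf R\times\mathbf R\times\mathbf R^{n-2}$. Let $N_k$ be the event that, at iteration $k$, some offset has $y$-coordinate in $[\delta,1-4\delta]$ and some offset has $y$-coordinate in $[-1+4\delta,-\delta]$. The probability $q$ that $N_k$ fails tends to $2^{1-m}$ as $\delta\downarrow0$. By (3), we can fix $\delta\in(0,1/100]$ so that
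$$K^{2q}\mu^{1-q}<1.\tag{4}$$
It follows that $\mu<e^{-q/(1-q)}\le1-q$.

For $\eta>0$ define
$$F(x)=|y|^p\,a_{\operatorname{sgn}y}(s),\qquad a_\pm(s)=\begin{cases}1+\eta|s|&\text{if }p=1,\\ 1+\eta(s\pm1)^2&\text{if }p>1,\end{cases}$$
with $F=0$ when $y=0$. Put $\rho=|y|$. Off the axes, meaning where $sy\ne0$, the partial derivatives in $s$ and $y$ are
$$\xi=\rho^pa_\pm'(s),\qquad v=\pm p\rho^{p-1}a_\pm(s).$$

The letter $C$ denotes constants that depend only on $n$ and the parameters of the algorithm. We take $\eta\le1/100$ small enough for finitely many requirements that depend only on those data. The first requirement is that, on $2R\mathbb B$,
$$1\le a_\pm\le1+\delta,\qquad |\xi|\le C\eta\rho|v|\le|v|/2.\tag{5}$$
Off the axes, the Hessian of $F$ in $(s,y)$ has determinant $-\eta^2$ if $p=1$. If $p>1$, the determinant is
$$p\rho^{2p-2}\big[(p-1)a_\pm a_\pm''-p(a_\pm')^2\big],$$
which is positive on $2R\mathbb B$ for small $\eta$. In that case $F$ is $C^1$ and $F_{yy}>0$ for $y\neq0$, so $F$ is convex on $2R\mathbb B$.

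We next modify $F$ far from the origin. Let $\chi(t)=|t|$ for $|t|\ge1$ and $\chi(t)=(1+t^2)/2$ otherwise. Let $Q(x)=\Lambda(\|x\|^2-R^2)-1$, with $\Lambda$ so large that $Q>F+1$ on the sphere of radius $2R$. Put
$$f=\tfrac12\big[F+Q+\chi(F-Q)\big]\ \text{ on }2R\mathbb B,\qquad f=Q\ \text{ elsewhere}.$$
The first expression is a convex, nondecreasing function of the pair $(F,Q)$, with Lipschitz gradient. It equals $F$ on $R\mathbb B$ and equals $Q$ near the sphere of radius $2R$.

Hence $f$ is locally Lipschitz and definable, with bounded level sets and minimum value $0$. It is semialgebraic if $p$ is rational. If $p>1$, then $f$ is convex, and its gradient is Hölder continuous on bounded sets with exponent $\min\{p-1,1\}$.

Multiplying $f$ by $\lambda>0$ has the same effect on the iterates as dividing $\nu_0$ by $\lambda$. Since $\theta=\mu^p$, we may therefore assume that
$$\nu_k=\zeta\eta\epsilon_k^p\qquad\text{for all }k,\tag{6}$$
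where the constant $\zeta>0$ will be chosen in Lemma 3.2.

We take $x^0$ uniformly distributed on $\mathbb B$, independently of the offsets. By Fubini's theorem, a conclusion that holds with probability 1 then holds almost surely for almost every fixed $x^0\in\mathbb B$.

LEMMA 3.1. *With probability 1, we have $|s^k|\le2+\epsilon_0$ and $w^k=w^0$ for all $k$, all sample and trial points lie in the interior of $R\mathbb B$, and no correction is made in Step 4. The distribution of $(s^k,y^k)$ is absolutely continuous for every $k$.*

*Proof.* We use induction on $k$. Descent gives $|y^k|\le2$, so $\|x^k\|\le5+\epsilon_0$. Thus $f=F$ near all sample and trial points of iteration $k$, and the search direction has no $w$-component. If $|s^k|\ge1+\epsilon_0$, every gradient used satisfies $s^k\xi\ge0$, so the step does not increase $|s|$. Steps have length at most 1, so the bound on $|s|$ is preserved.

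It remains to show that the point accepted in Step 3 has probability zero of lying over any given null set of the $(s,y)$-plane. In particular, it then lies off the axes and needs no correction.

Work in this plane. The iterate $x$ and the sample points $z=(z_1,\dots,z_m)$ have an absolutely continuous joint distribution. Let $V_0,\dots,V_m$ be their gradients, and let $J$ be rotation through a right angle. If the shortest vector $g$ of the convex hull is nonzero, then either $g=V_i$ for some $i$, or $g$ lies strictly between two distinct points $V_i,V_j$. Accordingly,
$$d=-\frac{V_i}{\|V_i\|}\qquad\text{or}\qquad d=\pm\frac{J(V_i-V_j)}{\|V_i-V_j\|}.\tag{7}$$
There are countably many choices of a formula in (7) and a step length $t$. For each choice, it suffices to show that $(x,z)\mapsto(x+td,z)$ has nonzero Jacobian almost everywhere, since preimages of null sets are then null. Because $d$ is a planar unit vector, the Jacobian equals $1+t\operatorname{div}_xd$.

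If the formula does not involve $V_0$, the Jacobian is 1. If $d=-V_0/\|V_0\|$, then
$$|\operatorname{div}_xd|=\frac{|F_{ss}F_y^2-2F_{sy}F_sF_y+F_{yy}F_s^2|}{\|\nabla F\|^3}\le C\eta\rho<1.$$
In the remaining case put $b=V_0-V_j$. Then
$$\operatorname{div}_xd=\mp\langle Jb,\nabla^2F(x)b\rangle/\|b\|^3.$$
For fixed $x$, this expression is positively homogeneous of degree $-1$ in $b$. It therefore equals $-1/t$ at no more than one point of each ray, and so only on a null set of vectors $b$. The corresponding points $z_j$ also form a null set, since $\nabla^2F$ is nonsingular off the axes. □

From now on we discard $w$ and work in the plane. The projected offsets have a rotationally symmetric bounded density, which is continuous and positive on the open unit disc.

**3.2. A single iteration.** The relevant measure of distance from the minimizers is
$$r_k=F(x^k)^{1/p}/\epsilon_k.$$
By (5), it lies between $|y^k|/\epsilon_k$ and $1.01|y^k|/\epsilon_k$. A null step divides $r_k$ by $\mu$. Any other step decreases $r_k$ and satisfies
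$$|y^{k+1}|\le1.01|y^k|.\tag{8}$$

When discussing one iteration we omit $k$. We write $V_j=(\xi_j,v_j)$ and $\rho_j$ for the gradient and the value of $|y|$ at the $j$th point. The index $j=0$ refers to the iterate, so $\rho_0=\rho$. All these points are taken to be off the axes.

A sample is *opposite* if its $y$-coordinate and that of the iterate have different signs. In that case $\rho+\rho_j\le\epsilon$. The segment $[V_0,V_j]$ then contains a point with second coordinate zero, and this point gives
$$\|g\|\le\frac{|v_0||v_j|}{|v_0|+|v_j|}\left(\frac{|\xi_0|}{|v_0|}+\frac{|\xi_j|}{|v_j|}\right).\tag{9}$$

The letter $c$ denotes positive constants that may depend on all the constants of the construction, but not on $k$, the iterate, or the offsets. "Small $\epsilon$" means that $\epsilon$ is below a threshold of the same kind. Probabilities in this subsection are conditional on $\mathcal F_k$.

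LEMMA 3.2. *There are $\zeta>0$ and $0<r_\circ\le r_*<1$ such that the following hold for small $\epsilon$.*

(i) *If $r\le r_\circ$ and $N_k$ occurs, then the step is null.*

(ii) *If $r\le r_*$, then the step is null with probability at least $c$.*

(iii) *If $\mu r_*<r\le r_*$, then with probability at least $c$ the step is not null and has length at least $c$.*

*Proof.* The function $F$ is even, so we may assume that $y>0$.

*The case $p=1$.* Take
$$\zeta=(1-3\delta)/2,\qquad r_\circ=r_*=\min\{\delta/2,\ (1-\beta)/5,\ \eta/3\}.$$
If $r\le r_*$ and $N_k$ occurs, there is an opposite sample with $\rho+\rho_j\le(1-4\delta)\epsilon$. By (9),
$$\|g\|\le\tfrac12(1+\delta)(1-4\delta)\eta\epsilon\le\nu.$$
This proves (i) and (ii).

Now consider any step that is not null and has $r\le r_*$. Then $\|g\|>\nu\ge0.485\,\eta\epsilon$. Put $h=-d_y$. Applying (2) to $V_0$ gives
$$a_+(s)h\ge\|g\|-\eta\rho.\tag{10}$$
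If there is no opposite sample, then $g_y\ge1$ and $|g_s|\le2\eta\epsilon$, so $0.9\le h\le1$. If there is an opposite sample, applying (2) to its gradient gives $h\le\eta\epsilon-\|g\|\le0.52\,\eta\epsilon$, while (10) gives $h\ge0.47\,\eta\epsilon$. Thus $0.9\bar h\le h\le\bar h$, where $\bar h=1$ in the first situation and $\bar h=0.52\,\eta\epsilon$ in the second. In both situations $\rho/h\le1$.

For $0<t\le\rho/h$, inequality (10) yields
$$F(x+td)\le(\rho-th)(a_+(s)+\eta t)\le F(x)-t(\|g\|-2\eta\rho)<F(x)-\beta t\|g\|.$$
The last inequality uses $r\le(1-\beta)/5$. The accepted step length is therefore at least $\gamma\rho/h$. By (8), it is at most $2.01\rho/h$. Hence it satisfies
$$\gamma\rho\le t\bar h\le4\rho.\tag{11}$$

To prove (iii), we may also assume that $s>0$, by symmetry. With a fixed positive probability, every offset satisfies $u_s>0$ and $u_y\le-(1-\delta)$. Every sample is then opposite, and $\xi_j\ge\eta[(1-\delta)\epsilon-\rho]$ for $j\ge1$. Put $b=\eta[(1-\delta)\epsilon/2-\rho]>0$. By (5),
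$$\langle V_j,(1,b)\rangle\ge\tfrac12(1-\delta)^2\eta\epsilon\qquad(j=0,\dots,m).$$
Since $(1-\delta)^2>1-3\delta$, and $\|(1,b)\|\to1$ as $\epsilon\to0$, we obtain $\|g\|>\nu$ for small $\epsilon$. Now (11) gives $t\ge\gamma\rho/(0.52\,\eta\epsilon)\ge c$.

*The case $p>1$.* Take $r_*=1/8$. We begin with (iii), where $\mu/9\le\rho/\epsilon\le1/8$. Put
$$X=(s+1)a_-(s),\qquad Y=(s-1)a_+(s).$$
Since $|X|+|Y|\ge2$, there is an $i\in\{1,2\}$ with $|X+iY|\ge2/5$. Let $z=(s,-i\rho)$, and rescale gradients by
$$(\xi,v)\mapsto\big(\xi/(\eta\epsilon^p),\ v/\epsilon^{p-1}\big).$$
The rescaled gradients at $x$ and $z$ have norm at most $C$. Their determinant has absolute value
$$2p\,i^{p-1}(\rho/\epsilon)^{2p-1}|X+iY|\ge c.$$
The segment joining them is therefore at distance at least $4\zeta$ from the origin, for some constant $\zeta>0$. This is our choice of $\zeta$.

Within distance $\rho/2$ of $z$, the rescaled gradient has Lipschitz constant at most $C/\epsilon$. Also $\|z-x\|\le3\epsilon/8$. Hence, with probability at least $c$, all samples lie within $\rho/2$ of $z$ and have rescaled gradients within $2\zeta$ of the one at $z$. For $\eta\epsilon\le1$, this event gives
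$$\|g\|\ge2\zeta\eta\epsilon^p>\nu.$$

Since $v_0$ and $v_1$ have opposite signs, (2) and (5) give $|d_y|\le C\eta\epsilon$. For $0\le t\le c$, the $y$-coordinate of $x+td$ therefore stays in $[\rho/2,3\rho/2]$, and the second derivative of $t\mapsto F(x+td)$ is at most $C\epsilon^p$. Thus
$$F(x+td)\le F(x)-t\|g\|+Ct^2\epsilon^p.$$
It follows that (1) holds for all $t$ below a fixed positive constant. This proves (iii).

Finally, for any opposite sample, (5) and (9) give
$$\|g\|\le C\eta\epsilon\min\{\rho,\rho_j\}^{p-1}.$$
We can therefore choose $r_\circ\in(0,\delta/2]$ so that
$$\text{an opposite sample with }\min\{\rho,\rho_j\}\le r_\circ\epsilon\text{ forces a null step.}\tag{12}$$
This proves (i). For $r\le1/8$, an opposite sample with $\rho_j\le r_\circ\epsilon$ occurs with probability at least $c$, which proves (ii). □

LEMMA 3.3. *There is a constant $\bar r$ with the following properties for small $\epsilon$. If $r_k>r_*$, then $r_{k+1}\le(1-c)r_k$ with probability at least $c$. If $r_k>\bar r$, then the step is not null.*

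*Proof.* By (5) and the formula for $v$, for small $\eta$ there is a constant $\delta'\in(0,1/2)$ such that
$$\|\nabla F(z)-V_0\|\le\tfrac14(1-\beta)\|V_0\|$$
at every point $z\in x+\delta'\rho\mathbb B$ off the axes.

Suppose that $r>r_*$ and that all samples lie in this ball. This event has probability at least $c$, and is certain if $r>\bar r=2/\delta'$. For small $\epsilon$, it implies
$$\|g\|\ge\tfrac34\|V_0\|\ge\tfrac34\rho^{p-1}>\nu.$$
By (2), for almost every $t\in[0,\delta'\rho]$ the derivative of $F(x+td)$ is at most $-\|g\|+\frac13(1-\beta)\|g\|$. Thus (1) holds for $0<t\le\delta'\rho$. The accepted step is at least $\gamma\delta'\rho$, and it decreases $F$ by at least $\frac34\beta\gamma\delta'\rho^p\ge cF(x)$. □

We next examine iterations in which the iterate is much closer to the $s$-axis than any sample. Put $A=300$ if $p=1$ and $A=3^{1/(p-1)}$ if $p>1$. For a radius $\epsilon$ and a list $u$ of $m$ offsets, let $\Omega(\epsilon,u)$ consist of the points $x$ such that $x$ and its sample points are off the axes and
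$$|s|\le2+\epsilon_0,\qquad r\le r_\circ,\qquad\rho_j\ge A\rho\quad(j=1,\dots,m).$$

LEMMA 3.4. *Fix $u$ and a small $\epsilon$. The points of $\Omega(\epsilon,u)$ at which the step is not null can be divided into at most $8(m+1)^2$ Borel classes with the following properties. On each class, (11) holds with a single number $\bar h>0$. If two points $x,\tilde x$ of a class have the same step length $t$, then their directions satisfy*
$$t\|d-\tilde d\|\le\tfrac1{20}\|x-\tilde x\|.\tag{13}$$

*Proof.* We use the elementary inequality
$$\left\|\frac b{\|b\|}-\frac{\tilde b}{\|\tilde b\|}\right\|\le\frac{2\|b-\tilde b\|}{\|b\|}.\tag{14}$$

*The case $p=1$.* Classify $x$ by the following data, breaking ties in a fixed order:

- the sign of $y$;
- the index $i$, or the pair $\{i,j\}$, that determines $g$ as in (7);
- the signs of the $s$-coordinates of these one or two points;
- for a pair, the sign in (7).

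The number of classes is at most
$$2\Big[2(m+1)+8\binom{m+1}2\Big]\le8(m+1)^2.$$
Since $\rho_j>\rho$, the $y$-coordinate of each sample has the same sign as that of its offset. The class therefore determines whether there is an opposite sample, and so it determines $\bar h$ in (11). It also determines the quadrants of the points used in (7).

On each quadrant, $\nabla F$ is affine with linear part of norm $\eta$. Let $b=V_i$ or $b=V_i-V_j$, as in (7). Then $\|b-\tilde b\|\le2\eta\|x-\tilde x\|$. There are three possibilities.

1. We have a single index, or two points on opposite sides of the $s$-axis. Then $\|b\|\ge1$, and (13) follows from (14) because $t\le1$ and $\eta\le1/100$.
2. We have two points in the same quadrant. Then $b=\tilde b$, so $d=\tilde d$.
3. We have two points with the same sign of $y$ and different signs of $s$. Then $\|b\|\ge\eta(\rho_i+\rho_j)\ge\eta A\rho$. Moreover, $g\in[V_i,V_j]$ satisfies $|g_y|\ge1$. Hence $|d_y|\ge0.9$, and $t\le3\rho$ by (8). By (14), the left side of (13) is at most $(12/A)\|x-\tilde x\|$.

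*The case $p>1$.* Classify $x$ by the sign of $y$. By (12), no sample is opposite. The choice of $A$ gives $|v_j|\ge2|v_0|$ for $j\ge1$, so (5) implies
$$\langle V_j,V_0\rangle\ge\tfrac34v_jv_0\ge\tfrac32v_0^2\ge\|V_0\|^2.$$
Thus $g=V_0$. Up to a sign fixed by the class, $d$ is the normalization of $\big(ya_\pm'(s)/(pa_\pm(s)),\,1\big)$. This vector has Lipschitz constant at most $C\eta$, so (13) holds for small $\eta$.

Let $\tau_*\in(0,2)$ be the positive root of the convex function $|1-\tau|^p-1+\beta p\tau$. This function is negative at $\tau_*/2$ and positive at $2\tau_*$. As $\eta\to0$,
$$\frac{F(x+\tau\rho d)}{F(x)}\to|1-\tau|^p,\qquad\frac{\rho\|V_0\|}{F(x)}\to p,$$
uniformly for $0\le\tau\le4$, $0<\rho\le1/4$, and $|s|\le2+\epsilon_0$. For small $\eta$, therefore, (1) holds at $t=\tau_*\rho/2$ and fails at $t=2\tau_*\rho$. By convexity of $f$, it holds below the first value and fails above the second. This gives (11) with $\bar h=2/\tau_*$. □

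**3.3. Recurrence.** The next lemma is the main step. It shows that the sampling radius keeps catching up with the iterates.

LEMMA 3.5. *With probability 1, $\limsup_kr_k>0$.*

*Proof.* By Theorem 2.1, $\epsilon_k$ is eventually small. We first show that, almost surely on the event $\{r_k\to0\}$,
$$x^k\in\Omega(\epsilon_k,u^k)\quad\text{for all large }k,\tag{15}$$
where $u^k=(u^{k1},\dots,u^{km})$.

If $\epsilon_k$ is small and $r_k\le r_\circ$, Lemma 3.2(i) gives
$$\mathrm E(r_{k+1}-r_k\mid\mathcal F_k)\ge\Big(\frac{1-q}\mu-1\Big)r_k,$$
and the coefficient is positive. Fix $k_0$, and restrict attention to the event that $\epsilon_{k_0}$ is small and $r_{k_0}\le r_\circ$. Let $\kappa\le\infty$ be the first later time at which $r_k>r_\circ$. The process stopped at $\kappa$ is bounded by $r_\circ/\mu$. Summing the last inequality therefore shows that $\sum_{k_0\le k<\kappa}r_k$ has finite expectation.

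Since $k_0$ is arbitrary, $\sum_kr_k<\infty$ almost surely on $\{r_k\to0\}$. The conditional probability that some sample has $\rho_j<A\rho$ is at most $Cr_k$, because the offsets have bounded density. Lévy's lemma now gives (15).

It remains to prove that (15) has probability zero. Regard $(x,\epsilon)$ as the state of the algorithm. Let $\omega$ be the product of the measure $|y|^{-1/2}\,ds\,dy$ with counting measure on the radii $\epsilon_0\mu^j$. Fix the offsets. Let $T_k$ be the map that performs iteration $k$, restricted to states with $\epsilon$ small and $x\in\Omega(\epsilon,u^k)$. We claim that, for every Borel set $E$ of states,
$$\omega(T_k^{-1}E)\le\begin{cases}\omega(E)&\text{if }N_k\text{ occurs},\\ K\omega(E)&\text{otherwise.}\end{cases}\tag{16}$$

Null steps contribute at most $\omega(E)$ to the left side. By Lemma 3.2(i), there are no other steps when $N_k$ occurs.

For the other steps, fix a radius, a class from Lemma 3.4, and a step length $t$. By (13), the map $x\mapsto x'=x+td$ is injective on the corresponding set, and its inverse has Lipschitz constant at most $20/19$. The inverse thus multiplies area by at most $1.11$. If $x'=(s',y')$ has a preimage in this set, then (11) and (8) give
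$$\rho\ge t\bar h/4,\qquad t\bar h\ge\gamma|y'|/1.01.$$
Within one class, the possible values of $t\bar h$ lie in a geometric progression with ratio $\gamma$. The sum of $\rho^{-1/2}$ over all preimages of $x'$ in that class is therefore at most
$$\frac{2.01\,|y'|^{-1/2}}{\sqrt\gamma\,(1-\sqrt\gamma)}.$$
Integrating over $E$ and summing over the classes gives
$$\omega(T_k^{-1}E)\le\left[1+\frac{8(m+1)^2\cdot1.11\cdot2.01}{\sqrt\gamma\,(1-\sqrt\gamma)}\right]\omega(E)\le K\omega(E).$$
This proves (16).

Fix $k_0$, and let $S$ be the set of states from which $T_{k_0},T_{k_0+1},\dots$ can all be applied in succession. Let $b_\ell$ be the number of failures among $N_{k_0},\dots,N_{k_0+\ell-1}$. After $\ell$ iterations, a state in $S$ has taken at least $\ell-b_\ell$ null steps. It then satisfies
$$|s|\le R,\qquad|y|\le\epsilon\le\epsilon_0\mu^{\ell-b_\ell}.$$
The set of all states satisfying these inequalities has $\omega$-measure at most $C\mu^{(\ell-b_\ell)/2}$. By (16),
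$$\omega(S)\le CK^{b_\ell}\mu^{(\ell-b_\ell)/2}.$$
For almost every sequence of offsets we have $b_\ell/\ell\to q$, and then (4) gives $\omega(S)=0$.

The state at time $k_0$ is independent of the offsets that define $S$. By Lemma 3.1, its distribution is absolutely continuous with respect to $\omega$. It therefore belongs to $S$ with probability zero. Taking the union over $k_0$ completes the proof. □

We can now prove the main result.

THEOREM 3.6 (nonconvergence). *Let $n\ge2$, and fix parameters of the GS algorithm that satisfy $\theta\le\mu$ and (3). There are a constant $c>0$ and a locally Lipschitz definable function $f:\mathbf R^n\to\mathbf R$ with bounded level sets such that, for almost every $x^0\in\mathbb B$, with probability 1,*
$$f(x^k)\to\min f\qquad\text{and}\qquad\|x^{k+1}-x^k\|\ge c\ \text{ for infinitely many }k.$$
*The function is semialgebraic if $p=\log\theta/\log\mu$ is rational. If $\theta<\mu$, it is convex and $C^1$, and its gradient is Hölder continuous on bounded sets with exponent $\min\{p-1,1\}$.*

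*Proof.* Take the multiple of the function in section 3.1 that corresponds to the normalization (6). Its structural properties were verified there. We continue to use that normalization, and all assertions below hold with probability 1.

By Theorem 2.1 there are infinitely many null steps, so Lemma 3.3 gives $r_k\le\bar r$ infinitely often. From any such state with small radius, the same lemma gives a fixed positive probability of reaching $r\le r_*$ within a fixed number of iterations. By Lévy's lemma, $r_k\le r_*$ infinitely often.

By Lemma 3.5, there is a rational $r'\in(0,\mu r_*)$, depending on the run, such that $r_k\ge r'$ infinitely often. Since $r_{k+1}\le r_k/\mu$, the sequence cannot jump upward across the interval $[r',r_*]$. It therefore visits this interval infinitely often.

Fix one of the countably many possible values of $r'$. From a state in $[r',r_*]$, a bounded number of consecutive null steps leads to $(\mu r_*,r_*]$. By Lemma 3.2(ii) and (iii), the probability of taking these null steps and then a step of length at least $c$ is bounded away from zero. The constant $c$ does not depend on $r'$. Lévy's lemma gives infinitely many such steps.

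Finally, $F(x^k)=(r_k\epsilon_k)^p$ tends to zero along a subsequence. By monotonicity, the whole sequence of values tends to zero. □

COROLLARY 3.7. *Let $n=2$, $m=4$, $\gamma=0.5$, and $\mu=0.1$. The conclusion of Theorem 3.6 holds for every $\theta\in(0,0.1]$, $\beta\in(0,1)$, and $\epsilon_0,\nu_0>0$. On a ball containing all sample and trial points, the function is a positive multiple of $|y|+\eta|sy|$ if $\theta=0.1$, and of $y^2+\eta(sy+|y|)^2$ if $\theta=0.01$.*

*Proof.* Here $K<2500$, so the left side of (3) is less than $2500^2\cdot10^{-7}<1$. The two formulas are $F$ for $p=1$ and $p=2$. □

**4. Sharpness of the examples.** Let $\mathcal C_0$ be the class of locally Lipschitz definable functions with bounded level sets. For $0<\alpha\le1$, let $\mathcal C_\alpha$ consist of the $C^1$ members of $\mathcal C_0$ whose gradients are $\alpha$-Hölder on bounded sets. The following proposition adapts the standard length argument of [Kur98, AMA05, BDLS07]. Its role is to show that Theorem 3.6 reaches the boundary of the possible parameter range.

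PROPOSITION 4.1. *If $f\in\mathcal C_\alpha$ and $\theta>\mu^{1+\alpha}$, then every infinite run of the GS algorithm has finite length.*

*Proof.* Decreasing $\alpha$ slightly if necessary, we may assume that it is rational. Put $f^*=\lim f(x^k)$ and $\Delta_k=f(x^k)-f^*$. Let $B$ be a closed ball containing the iterates. Choose $L>0$ such that
$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|^\alpha$$
for distinct $x,z\in D\cap(B+\mathbb B)$.

For small $\tau>0$, put $\sigma(\tau)=(\tau/(20L))^{1/(1+\alpha)}$. Consider all points $x\in B$ with $f(x)=f^*+\tau$, and all convex combinations $g$ of $n+1$ gradients at points of $D\cap(x+\sigma(\tau)\mathbb B)$. Let $\psi(\tau)$ be the smaller of $\tau^{2/3}$ and the infimum of $\|g\|$ over these choices. The function $\psi$ is definable.

We claim that $\psi$ is positive and $1/\psi$ is integrable near zero. By o-minimality, we need only treat the case in which $\psi(\tau)<\tau^{2/3}$ for all small $\tau$. Definable choice then gives curves $x(\tau)$ and $z_i(\tau)=x(\tau)+h_i(\tau)$ as above, together with a convex combination $g(\tau)$ of the gradients $\nabla f(z_i)$, such that $\|g\|\le\psi+\tau$. These curves are $C^1$ for small $\tau$.

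Since $\tau^{2/3}=o(\sigma^\alpha)$, we have
$$\|\nabla f\|\le\|g\|+L(2\sigma)^\alpha\le3L\sigma^\alpha\qquad\text{on }D\cap(x+\sigma\mathbb B).$$
Hence $\phi_i=f(z_i)-f(x)$ satisfies $|\phi_i|\le3\tau/20$. Definable functions have one-sided limits, so l'Hôpital's rule gives $|\phi_i'|\le1/5$ and $\|h_i'\|\le2\sigma/\tau$ for small $\tau$. Differentiating $f(z_i)=f^*+\tau+\phi_i$ yields
$$\langle\nabla f(z_i),x'\rangle=1+\phi_i'-\langle\nabla f(z_i),h_i'\rangle\ge1-\tfrac15-\tfrac3{10}=\tfrac12.$$
Taking the convex combination gives $(\psi+\tau)\|x'\|\ge1/2$.

A bounded definable curve has finite length, so $1/(\psi+\tau)$ is integrable near zero. The limit of $\psi(\tau)/\tau$ must consequently be infinite, and the claim follows. Being positive, definable, and convergent to zero, $\psi$ is also increasing near zero.

At a step that is not null,
$$\|x^{k+1}-x^k\|\le2t_k\le\frac{2(\Delta_k-\Delta_{k+1})}{\beta\|g^k\|}.$$
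Consider large $k$. If $\epsilon_k\le\sigma(\Delta_k)$, Carathéodory's theorem gives $\|g^k\|\ge\psi(\Delta_k)$. The step then has length at most $(2/\beta)\int_{\Delta_{k+1}}^{\Delta_k}d\tau/\psi(\tau)$, and these bounds have a finite sum.

Otherwise $\Delta_k<20L\epsilon_k^{1+\alpha}$. The steps of this second kind that use the radius $\epsilon_0\mu^j$ have total length at most
$$\frac{40L(\epsilon_0\mu^j)^{1+\alpha}}{\beta\nu_0\theta^j},$$
which is summable in $j$. □

COROLLARY 4.2. *Fix $\alpha\in[0,1]$ and all parameters other than $m$. The GS iterates converge with probability 1 for every $n$, every $m\ge n+1$, every $f\in\mathcal C_\alpha$, and every $x^0\in D$ if and only if $\theta>\mu^{1+\alpha}$. The equivalence remains true if only $n=2$ is considered. For $\alpha>0$, it remains true if $f$ is also required to be convex.*

*Proof.* Sufficiency is Proposition 4.1. If $\theta\le\mu^{1+\alpha}$, then $p\ge1+\alpha$. Theorem 3.6, with $n=2$ and $m$ large, gives a counterexample in $\mathcal C_\alpha$. It is convex if $\alpha>0$. □

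The following questions are not settled by these results.

1. Can condition (3) be removed from Theorem 3.6?
2. Is there a convex definable counterexample when $\theta=\mu$? By Proposition 4.1, it could not have a locally Hölder gradient.
3. Is there a polynomial counterexample when $\theta\le\mu^2$?
4. Can the iterates fail to converge on definable functions for the variants in [Kiw07] that use the unnormalized direction $-g^k$ or restrict the step to the sampling ball? Our long steps depend on normalization.

**5. Concluding remarks.** The convergence assumed in [BLO05, Theorem 3.8] cannot be turned into a conclusion, even if the objective is semialgebraic, convex, and has a locally Lipschitz gradient. In our examples the function values converge to the global minimum, but the steps do not even tend to zero.

The two reduction factors play similar roles in the theory of cluster points, yet their relative size decides whether convergence of the iterates can be guaranteed. The experiments in [BLO05] keep the tolerance fixed, so our examples do not apply to them. The natural rule of shrinking the tolerance in proportion to the radius lies exactly on the boundary for Lipschitz functions. It can fail when the objective, throughout the region explored, is the maximum of four quadratic polynomials in two variables.

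## REFERENCES

[ABS13] H. ATTOUCH, J. BOLTE, AND B. F. SVAITER, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[AMA05] P.-A. ABSIL, R. MAHONY, AND B. ANDREWS, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[BCL+20] J. V. BURKE, F. E. CURTIS, A. S. LEWIS, M. L. OVERTON, AND L. E. A. SIMÕES, *Gradient sampling methods for nonsmooth optimization*, in Numerical Nonsmooth Optimization, Springer, Cham, 2020, pp. 201–225; section numbers refer to arXiv:1804.11003.

[BDLS07] J. BOLTE, A. DANIILIDIS, A. S. LEWIS, AND M. SHIOTA, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[BGIS95] R. BURACHIK, L. M. GRAÑA DRUMMOND, A. N. IUSEM, AND B. F. SVAITER, *Full convergence of the steepest descent method with inexact line searches*, Optimization, 32 (1995), pp. 137–146.

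[BLO05] J. V. BURKE, A. S. LEWIS, AND M. L. OVERTON, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[BP22] J. BOLTE AND E. PAUWELS, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[DD20] A. DANIILIDIS AND D. DRUSVYATSKIY, *Pathological subgradient dynamics*, SIAM J. Optim., 30 (2020), pp. 1327–1338.

[Dri98] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.

[Geb24] B. GEBKEN, *Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods*, arXiv:2410.01382, 2024.

[HSS17] E. S. HELOU, S. A. SANTOS, AND L. E. A. SIMÕES, *On the local convergence analysis of the gradient sampling method for finite max-functions*, J. Optim. Theory Appl., 175 (2017), pp. 137–157.

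[Kiw07] K. C. KIWIEL, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

[KMT22] P. D. KHANH, B. S. MORDUKHOVICH, AND D. B. TRAN, *Inexact reduced gradient methods in nonconvex optimization*, arXiv:2204.01806, 2022.

[Kur98] K. KURDYKA, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[Rio20] R. RÍOS-ZERTUCHE, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699, 2020.

[Wil91] D. WILLIAMS, *Probability with Martingales*, Cambridge University Press, Cambridge, UK, 1991.

[Wil96] A. J. WILKIE, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9 (1996), pp. 1051–1094.
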